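\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cerr}{\overline{\mathrm{err}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\loo}{\mathrm{loo}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\vcao}{\mathrm{VC_{ao}}}
\newcommand{\vco}{\mathrm{VC_{o}}}
\newcommand{\ag}{\mathrm{AG}}
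\newcommand{\inv}{\mathrm{INV}}

\title{Optimal PAC Learning under Transformation Invariances\\ and Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing that certain transformations preserve labels can make learning much easier. Shao, Montasser and Blum measured this gain by two dimensions, $\vco$ and $\vcao$. They assumed deterministic labels and left the treatment of probabilistic labels open. We determine the sample complexity when labels are noisy and only the Bayes classifier is invariant. For every hypothesis class and every set of transformations with $\vcao\ge2$, it is $\Theta\big((\tau+\epsilon)(\vcao+\log(1/\delta))/\epsilon^2\big)$, where $\tau$ bounds the best error in the class. The same formula holds with $\vco$ when the learner competes with the invariant hypotheses. For deterministic labels, this improves by a factor of order $\tau+\epsilon$ the agnostic bound that follows from the recent optimal learner for partial concept classes. If invariance holds only approximately, the learner pays the excess error of the best invariant classifier with coefficient one, which is best possible. The main tool is a new structural result: every partial concept class of VC dimension $d$ on $n$ points has a $[-1,1]$-valued completion of Rademacher complexity $O(\sqrt{d/n})$.
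\end{abstract}

\section{Introduction}
Many classification tasks come with transformations that should not change the answer. A handwritten digit keeps its identity when it is shifted, and a spoken word keeps its identity when it is played more quietly. The labels in such tasks are seldom noiseless, and the noise need not respect the transformations. Annotators disagree more often about a quiet recording than about a loud one, even when their most likely answer is the same.

\citet{SMB} developed a PAC theory of invariances for deterministic labels. They showed that the invariantly realizable setting is governed by a dimension $\vco(\cH,\cG)$ of the hypothesis class $\cH$ and the transformation set $\cG$, and that the relaxed realizable and agnostic settings are governed by a dimension $\vcao(\cH,\cG)$. Both can be finite when $\vcd(\cH)$ is infinite. They also asked what invariance should mean for probabilistic labels, and pointed out that requiring the whole label distribution to be invariant may be unrealistic. This leads to two questions:
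\begin{center}
\textit{Do invariances give the same gain when the labels are noisy?\\
What is the sample complexity at each level of error between realizable and agnostic?}
\end{center}
We distinguish three settings, each of which contains the previous one.
\begin{itemize}
\item[(i)] Deterministic setting: some invariant classifier has zero error. All three settings of \citet{SMB} fall here.
\item[(ii)] Bayes-invariant setting: some invariant classifier attains the Bayes error. The noise rate may vary arbitrarily along an orbit.
\item[(iii)] Approximately invariant setting: the distribution is arbitrary, and the guarantee depends on how far the best invariant classifier is from the Bayes error.
\end{itemize}
The invariant classifier need not belong to $\cH$, and $\cG$ need not be a group.

\textbf{Main contributions}
First, we determine the sample complexity in setting (ii) up to an absolute constant, jointly in the dimension, the accuracy, the confidence and the best error in the class. Second, we show that the same learner handles setting (iii) with the optimal coefficient on the failure of invariance. Third, to prove these results, we show that partial concept classes have real-valued completions of optimal Rademacher complexity, and we use this to learn them against a stronger benchmark than the usual one. Section~\ref{sec:results} lists the bounds.

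\textbf{Related work}
For the relevant dimension $d$, \citet{SMB} prove the bound $O(d\log(1/\delta)/\epsilon)$ in their two realizable settings and $O((d\log^2(d/\epsilon)+\log(1/\delta))/\epsilon^2)$ in their agnostic setting. Setting (i) reduces to learning a partial concept class in the sense of \citet{AHHM}, as we recall in Section~\ref{sec:reduction}. Through this reduction, later work already sharpens their bounds. The theorem of \citet{ACSZ} gives $O((d+\log(1/\delta))/\epsilon)$ in the realizable settings, and that of \citet{Zou} gives $O((d+\log(1/\delta))/\epsilon^2)$ in the agnostic setting. We regard these two bounds as known. They do not give the intermediate rates, and under label noise the reduction loses an additive constant (Example~\ref{eg:noise}).

For total classes, \citet{MQZ} obtained the optimal dependence on the best error, improving on \citet{HLZ}. Their bound is in terms of $\vcd(\cH)$. Up to the constant, it is the case of ours in which $\cG$ contains only the identity.

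The closest structural result is the bound of \citet{Zou} on a generalized Rademacher complexity of partial classes, which builds on \citet{AHMW}. We compare it with ours in Section~\ref{sec:completion}. Scoring an undefined prediction by its worst possible value appears in the correlation maximization problem of \citet{HP}. Distributions that are Bayes-realizable by a partial class appear in the study of universal rates by \citet{HM}. Other techniques are credited where they are used.

\textbf{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The letter $C$ denotes an absolute constant that may change between occurrences. Labels lie in $\cY=\{-1,+1\}$, and a classifier is a map $\cX\to\cY$. For $a\in[-1,1]$ let $\ell(a,y)=(1-ay)/2$. For a distribution $\cD$ on $\cX\times\cY$ and $q:\cX\to[-1,1]$, let $\err(q)=\E\,\ell(q(x),y)$, which is the usual error when $q$ is a classifier. We write $\cD_\cX$ for the marginal and $\mu(x)=\E[y\mid x]$. Shannon entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. As usual, all sets and maps are assumed measurable; this is automatic for countable $\cX$.

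\section{Problem setup}
\textbf{Transformations}
Let $\cH$ be a nonempty class of classifiers and $\cG$ a set of maps $\cX\to\cX$ containing the identity. We call $\cG x=\{gx:g\in\cG\}$ the orbit of $x$, whether or not $\cG$ is a group. A classifier is \emph{invariant} under $\cD$ if it is constant on $\cG x$ for $\cD_\cX$-almost every $x$.

\textbf{Invariance under probabilistic labels}
We call $\cD$ \emph{Bayes-invariant} if some invariant classifier attains the Bayes error $\err^*=\E(1-|\mu(x)|)/2$. For an arbitrary $\cD$, its \emph{invariance gap} is
\[
\gap(\cD)=\inf\{\err(f): f\text{ is an invariant classifier}\}-\err^* .
\]
If $\mu(gx)=\mu(x)$ for all $g$ and $x$, which is the condition discussed by \citet{SMB}, then $\cD$ is Bayes-invariant. The converse fails.

\begin{example}
Let $\cX=\{1,2\}$ with the uniform marginal, and let $\cG$ consist of the identity and the swap. The choice $(\mu(1),\mu(2))=(1,1)$ is in setting (i). The choice $(0.9,0.2)$ is in setting (ii), although $\mu$ is not invariant. The choice $(0.9,-0.2)$ is only in setting (iii), with gap $0.1$.
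\end{example}

\textbf{Benchmarks}
Let $\opt(\cD)=\inf_{h\in\cH}\err(h)$. Let $\opt_\inv(\cD)$ be the same infimum over the invariant $h\in\cH$, with $\inf\emptyset=\infty$. Learners may be improper and may use internal randomness, but they must output a classifier.

\begin{definition}[Bayes-invariant PAC learning]
For $\tau\in[0,1]$, let $\cM_\ag(\epsilon,\delta,\tau;\cH,\cG)$ be the least $m$ for which some learner has the following property. For each Bayes-invariant $\cD$ with $\opt(\cD)\le\tau$, its output on $S\sim\cD^m$ has error at most $\opt(\cD)+\epsilon$ with probability at least $1-\delta$. Define $\cM_\inv(\epsilon,\delta,\tau;\cH,\cG)$ by putting $\opt_\inv$ in place of $\opt$.
\end{definition}

The invariantly realizable, relaxed realizable and agnostic problems of \citet{SMB} are special cases of $\cM_\inv$ at $\tau=0$, of $\cM_\ag$ at $\tau=0$, and of $\cM_\ag$ at $\tau=1$, respectively.

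\begin{definition}[\citealp{SMB}]
$\vcao(\cH,\cG)$ is the supremum of the sizes of finite sets $X$ that are shattered by $\cH$ and whose points have pairwise disjoint orbits. $\vco(\cH,\cG)$ is defined in the same way, except that the shattering hypotheses must be constant on $\cG x$ for each $x\in X$.
\end{definition}

\section{Main results}\label{sec:results}
\begin{itemize}
\item Bayes-invariant setting (Section~\ref{sec:bayes})
\begin{itemize}
\item \textbf{The two dimensions determine the sample complexity at every error level.} For every $\cH,\cG$ of dimension $d\ge2$, it is $\Theta\big(\frac{\tau+\epsilon}{\epsilon^2}(d+\log\frac1\delta)\big)$, where $d=\vcao(\cH,\cG)$ for $\cM_\ag$ and $d=\vco(\cH,\cG)$ for $\cM_\inv$ (Theorem~\ref{thm:main}).
\item \textbf{Partial classes have completions of optimal Rademacher complexity.} The undefined entries can be filled in so that the complexity is $O(\sqrt{d/n})$ (Theorem~\ref{thm:completion}).
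\item \textbf{One learner adapts to the error level.} It competes with the worst completion of every partial concept and does not need to know $\tau$ (Theorem~\ref{thm:partial}).
\end{itemize}
\item Approximately invariant setting (Section~\ref{sec:approx})
\begin{itemize}
\item \textbf{The price of imperfect invariance is the gap.} For every distribution, the learner competes with $\opt(\cD)+\gap(\cD)$ at the same rate. The coefficient on the gap cannot be lowered (Theorem~\ref{thm:approx}).
\end{itemize}
\end{itemize}

\section{Bayes-invariant setting}\label{sec:bayes}
\begin{theorem}\label{thm:main}
Let $\tau\in[0,1]$, $0<\epsilon\le1/32$ and $0<\delta\le1/16$. For any $\cH,\cG$,
\begin{align*}
\cM_\ag(\epsilon,\delta,\tau;\cH,\cG)&=\Theta\Big(\frac{\tau+\epsilon}{\epsilon^2}\Big(\vcao(\cH,\cG)+\log\frac1\delta\Big)\Big),\\
\cM_\inv(\epsilon,\delta,\tau;\cH,\cG)&=\Theta\Big(\frac{\tau+\epsilon}{\epsilon^2}\Big(\vco(\cH,\cG)+\log\frac1\delta\Big)\Big),
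\end{align*}
with absolute constants, provided that the dimension in the formula is at least $2$. The upper bounds also hold in dimensions $0$ and $1$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The rest of this section develops the upper bound.

\subsection{Noise requires a stronger benchmark}\label{sec:reduction}
A partial concept is a map $p:\cX\to\{-1,+1,\star\}$, where $\star$ means undefined. A partial class $\cP$ shatters a set if it realizes all its labelings by $\pm1$, and $\vcd(\cP)$ is defined accordingly. For $h\in\cH$ and a classifier $f$, let
\[
p_{h,f}(x)=\begin{cases}h(x)&\text{if }f(x')=h(x)\text{ for all }x'\in\cG x,\\ \star&\text{otherwise.}\end{cases}
\]
Let $\cP_{\rm ao}$ consist of all $p_{h,f}$, and let $\cP_{\rm o}=\{p_{h,h}:h\in\cH\}$. Neither class depends on $\cD$.

The usual error of a partial concept is $\err(p)=\Pr(p(x)\ne y)$, so a $\star$ always counts as a mistake. In setting (i), taking $f$ to be the invariant labeling function gives $\err(p_{h,f})=\err(h)$, and any agnostic learner for $\cP_{\rm ao}$ competes with $\cH$. With noise, this argument fails.

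\begin{example}\label{eg:noise}
Take $\cX$, $\cG$ and the marginal from Example~1, with $\Pr(y=+1\mid x)=2/3$ at both points. Let $\cH$ contain only $h=(+1,-1)$, so that $\opt=1/2$. The members $(+1,\star)$, $(\star,-1)$ and $(\star,\star)$ of $\cP_{\rm ao}$ have errors $2/3$, $5/6$ and $1$. Copying one training label to the whole orbit, as in the ERM-INV rule of \citet{SMB}, also fails: it has error $2/3$ with probability $1/3$.
\end{example}

We therefore charge a $\star$ only the expected loss of the worse label. Define the \emph{completion error} by
\[
\cerr(p)=\E\,\bar\ell_p(x),\qquad
\bar\ell_p(x)=\begin{cases}(1-p(x)\mu(x))/2&\text{if }p(x)\ne\star,\\ (1+|\mu(x)|)/2&\text{if }p(x)=\star.\end{cases}
\]
This is the largest error of a classifier extending $p$, and $\cerr(p)\le\err(p)\le2\,\cerr(p)$.

\begin{lemma}\label{lem:reduction}
We have $\vcd(\cP_{\rm ao})\le\vcao(\cH,\cG)$ and $\vcd(\cP_{\rm o})\le\vco(\cH,\cG)$. For every $\cD$,
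\[
\inf_{p\in\cP_{\rm ao}}\cerr(p)\le\opt(\cD)+\gap(\cD),\qquad \inf_{p\in\cP_{\rm o}}\cerr(p)\le\opt_\inv(\cD).
\]
\end{lemma}
The proof is in Appendix~\ref{app:main}. The difficulty with $\cerr$ is that it involves $|\mu|$, so it is not the mean of a fixed loss on single examples.

\subsection{Completions of small Rademacher complexity}\label{sec:completion}
A \emph{completion} of $p\in\{-1,+1,\star\}^n$ is a vector $\tilde p\in[-1,1]^n$ with $\tilde p_i=p_i$ whenever $p_i\ne\star$. A completion chosen without looking at the labels has expected loss at most $\bar\ell_p$ at every point. So it suffices to find completions that are easy to compete with.

\begin{theorem}\label{thm:completion}
Let $d\ge1$, and let $\cP\subseteq\{-1,+1,\star\}^n$ be nonempty with $\vcd(\cP)\le d$. One can choose a completion $\tilde p$ of each $p\in\cP$ so that, for uniform $\sigma\in\{-1,+1\}^n$,
\[
\E\max_{p\in\cP}\langle\sigma,\tilde p\rangle\le C\sqrt{dn}.
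\]
\end{theorem}

The theorem does not follow by passing to a total class of comparable VC dimension, since such a class need not exist \citep{AHHM}. The disambiguations of size $n^{O(d\log n)}$ in that paper give the bound with an extra factor $\log n$. \citet{Zou} proves $\E\max_p\sum_i\sigma_ip_i\le C\sqrt{dn}$ under the convention $\sigma_i\cdot\star=-1$. This amounts to filling in each $\star$ after seeing $\sigma$. Theorem~\ref{thm:completion} fills it in beforehand, and so it implies Zou's inequality.

We sketch the idea and give the proof in Appendix~\ref{app:completion}. By duality, it suffices to bound a certain value attached to a random concept that is correlated with $\sigma$. Suppose this concept carries $K^2d$ nats of information about $\sigma$. We replace it by a conditional average that carries only $Kd\,\mathrm{polylog}(K)$ nats, at a small cost in value. The average is no longer a member of $\cP$, but we choose it so that random samples from it are still nearly realizable. This allows the step to be repeated until $K$ is a constant, and the costs are summable.

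\subsection{The optimal algorithm}\label{sec:algorithm}
\begin{theorem}\label{thm:partial}
Let $\cP$ be a nonempty partial class with $\vcd(\cP)\le d$, where $d\ge1$. Let $0<\delta\le1/2$ and $b=d+\log(1/\delta)$. There is a learner such that, for every $\cD$ and $m\ge1$, its output $\hat h$ on $S\sim\cD^m$ satisfies
\[
\err(\hat h)\le L+C\Big(\sqrt{\frac{Lb}{m}}+\frac bm\Big),\qquad L=\inf_{p\in\cP}\cerr(p),
\]
with probability at least $1-\delta$. The learner does not know $L$.
\end{theorem}

Theorem~\ref{thm:completion} leads to a learner with excess error $O(\sqrt{b/m})$. To gain the factor $\sqrt L$, we run that learner only on a part of the domain of mass $O(L+b/m)$. Each of the following steps uses fresh examples.
\begin{enumerate}
\item Learn a classifier $f$ of error $O(L+b/m)$ and estimate its error.
\item Build a finite list of classifiers, one of which is correct almost whenever a nearly best partial concept is correct.
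\item Learn a gate $u:\cX\to[0,1]$ of mean $O(L+b/m)$ such that, under the weight $1-u$, no member of the list is noticeably better than $f$.
\item Run the learner based on Theorem~\ref{thm:completion} under the weight $u$, and use $f$ under the weight $1-u$.
\item Round the resulting real-valued predictor to a classifier.
\end{enumerate}
Splitting the domain follows \citet{HLZ}. Building a list by enumeration follows \citet{HKLM}, and a list followed by multiplicative weights is used for multiclass learning by \citet{CEH}. The proof is in Appendix~\ref{app:partial}.

\section{Approximately invariant setting}\label{sec:approx}
Transformations used in practice sometimes change the best label; a rotation can turn a $6$ into a $9$. The learner above handles this without modification.

\begin{theorem}\label{thm:approx}
The following hold.
\begin{itemize}
\item Let $\vcao(\cH,\cG)<\infty$, $0<\delta\le1/2$ and $b=\vcao(\cH,\cG)+\log(1/\delta)$. There is a learner such that, for every $\cD$ and $m\ge1$, with probability at least $1-\delta$,
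\[
\err(\hat h)\le L+C\Big(\sqrt{\frac{Lb}m}+\frac bm\Big),\qquad L=\opt(\cD)+\gap(\cD).
\]
\item There are a class $\cH$ and a group $\cG$ with $\vcao(\cH,\cG)=1$ and the following property. For every $\gamma\in(0,1/2)$, $\xi>0$, sample size and learner, there is a $\cD$ with $\opt(\cD)=0$ and $\gap(\cD)\le\gamma+\xi$ on which the learner has error at least $\gamma-\xi$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:approx}.

\section{Discussion}
\textbf{Deterministic labels}
Our upper bounds hold in setting (i), but for $\tau>0$ the lower bound uses noise. With deterministic labels, some classes are easier than their dimension suggests, even without transformations \citep{BU,BHMS}. Theorem~\ref{thm:main} shows that this dependence on finer features of the class disappears once noise is allowed.

\textbf{Constants and computation}
The constants in our proofs are very large, the learner depends on $\delta$, and we make no claim of computational efficiency. The completions in Theorem~\ref{thm:completion} are real-valued. We do not know whether they can be taken in $\{-1,+1\}^n$.

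\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Suppose $\cP_{\rm ao}$ shatters $X$. Then $\cH$ shatters $X$. For distinct $x,x'\in X$, some $f$ equals $+1$ on $\cG x$ and $-1$ on $\cG x'$, so these orbits are disjoint. Hence $|X|\le\vcao(\cH,\cG)$. If $\cP_{\rm o}$ shatters $X$, the shattering hypotheses are also constant on these orbits, so $|X|\le\vco(\cH,\cG)$.

Let $h\in\cH$, let $f$ be invariant, and put $p=p_{h,f}$. Almost everywhere, $p=h$ where $h=f$ and $p=\star$ where $h\ne f$. Therefore, almost everywhere,
\[
\bar\ell_p\le\frac{1-h\mu}2+\Big(\frac{1-f\mu}2-\frac{1-|\mu|}2\Big).
\]
Indeed, the bracket is nonnegative, and where $h\ne f$ the right side equals $(1+|\mu|)/2$. Taking expectations and then infima over $h$ and $f$ gives the first bound. For the second, $p_{h,h}=h$ almost everywhere when $h$ is invariant.
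\end{proof}

\begin{proof}[Proof of the upper bounds]
Apply Theorem~\ref{thm:partial} to $\cP_{\rm ao}$ or $\cP_{\rm o}$, with $d$ the maximum of $1$ and the relevant dimension. A Bayes-invariant distribution has gap zero. So Lemma~\ref{lem:reduction} shows that $L$ is at most the benchmark, which is at most $\tau$. The excess error is then at most $C(\sqrt{\tau b/m}+b/m)$. This is at most $\epsilon$ once $m$ is a large enough constant multiple of $(\tau+\epsilon)b/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We place the classical construction \citep[Chapter~14]{DGL} on disjoint orbits. By monotonicity in $\tau$, we may assume $\tau\le1/2$. Let $k\ge1$ be less than the relevant dimension, and let $x_0,\dots,x_k$ be shattered as in its definition. Put $\alpha=\tau+16\epsilon\le1$ and $\beta=16\epsilon/\alpha$. For $s\in\cY^k$, let $\cD_s$ give mass $1-\alpha$ to $(x_0,+1)$ and mass $\alpha/k$ to each $x_i$ with $i\ge1$, where $\mu(x_i)=\beta s_i$.

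The orbits are disjoint, so $\cD_s$ is Bayes-invariant. By shattering, the benchmark equals the Bayes error $\alpha(1-\beta)/2=\tau/2$. A classifier that differs from $s_i$ at a fraction $\theta$ of $x_1,\dots,x_k$ has excess error at least $16\epsilon\theta$. Thus a successful learner has $\theta\le1/16$ with probability at least $1-\delta$.

If $s$ and $s'$ differ in one coordinate, the Hellinger affinity of $\cD_s$ and $\cD_{s'}$ is
\[
1-\frac\alpha k\big(1-\sqrt{1-\beta^2}\big)\ge1-\frac{\alpha\beta^2}k\ge e^{-2\alpha\beta^2/k},
\]
since $\alpha\beta^2\le1/2$. Affinity is multiplicative over products, and $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$ for distributions $P,Q$. So for uniform $s$, every learner with $m$ examples has $\E\theta\ge\frac14e^{-4m\alpha\beta^2/k}$.

A successful learner has $\E\theta\le1/16+\delta\le1/8$, so $4m\alpha\beta^2\ge k\log2$. When $k=1$ it has $\E\theta\le\delta$, so $4m\alpha\beta^2\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta$. These two bounds prove the claim, because $\alpha\beta^2=256\epsilon^2/(\tau+16\epsilon)$.
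\end{proof}

\section{Proof of Theorem~\ref{thm:completion}}\label{app:completion}
Let $\Omega=[n]\times\cY$. A \emph{weight} is a nonnegative vector $\nu\in\mathbb R^\Omega$ of total mass $|\nu|\le1$. A \emph{draw} from $\nu$ equals $\omega$ with probability $\nu_\omega$ and is blank with probability $1-|\nu|$.

A sequence $N$ of draws is \emph{realizable} if some $p\in\cP$ has $p_i=s$ for all its nonblank entries $(i,s)$. Let $\Delta(N)$ be the least number of entries that must be made blank for $N$ to become realizable. Changing one entry changes $\Delta$ by at most one. For a sequence $N$ of $k$ independent draws from $\nu$, put $\Delta_k(\nu)=\E\Delta(N)/k$. Call a weight $\rho$ \emph{$(k,a)$-realizable} if
\[
\Delta_k(\nu)\le a|\nu|\qquad\text{for all }0\le\nu\le\rho .
\]
This property is preserved when $\rho$ decreases or $a$ increases. It is also preserved when $k$ decreases, as one sees by restricting an optimal set of blanked entries to a uniformly random subsequence of the smaller length.

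The first lemma says that such a weight cannot put much mass on both labels of the same points. It is the only place in this proof where the VC dimension is used.

\begin{lemma}\label{lem:conflict}
For fixed $i_1,\dots,i_m\in[n]$ and independent uniform signs $s_1,\dots,s_m$,
\begin{equation}\label{eq:random}
\E\,\Delta\big((i_1,s_1),\dots,(i_m,s_m)\big)\ge m/16-d/3 .
\end{equation}
Consequently, every $(k,1/32)$-realizable $\rho$ satisfies $2\sum_i\min_s\rho_{i,s}\le11d/k$.
\end{lemma}
\begin{proof}
For $J\subseteq[m]$, the realizable labelings of the entries in $J$ form a total class of VC dimension at most $d$. By Sauer's lemma, their number is at most $\sum_{j\le d}\binom{|J|}j\le2^d(3/2)^{|J|}$. Hence
\[
8^{-\E\Delta}\le\E\,8^{-\Delta}\le\sum_{J\subseteq[m]}8^{-(m-|J|)}\,2^d(3/4)^{|J|}=2^d(7/8)^m .
\]
Since $\log_2(8/7)\ge3/16$, this gives \eqref{eq:random}.

Now let $\nu_{i,+1}=\nu_{i,-1}=\min_s\rho_{i,s}$. Given the points drawn from $\nu$, their signs are independent and uniform. So $|\nu|/32\ge\Delta_k(\nu)\ge|\nu|/16-d/(3k)$, which gives $|\nu|\le11d/k$.
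\end{proof}

An average of nearly realizable weights need not be nearly realizable. The next lemma restores the property by conditioning on a small amount of information. It is in the spirit of correlation rounding \citep{RT}, entropic independence \citep{AJKPV} and the container lemma of \citet{CS}. The coupling at the end is that of \citet{Marton}.

\begin{lemma}\label{lem:average}
Let $W$ take finitely many values, and let $\rho=\rho(W)$ be a weight that is always $(k,a)$-realizable. Put $R=\sum_\omega(\E\rho_\omega^2)^{1/2}$. For all $\eta>0$ and $\Lambda\ge1$, there are a finitely valued $Z$, jointly distributed with $W$, and a weight $\rho'=\rho'(Z)\le\E[\rho\mid Z]$ that is always $(k,a+\eta)$-realizable, such that
\[
\E\big|\E[\rho\mid Z]-\rho'\big|\le\frac R\Lambda,\qquad I(W;Z)\le\frac{2kR(1+2\log\Lambda)}{\eta^2}.
\]
\end{lemma}
\begin{proof}
Let $\psi(t)=t\log t$, and let $\Ent(X)=\E\psi(X)-\psi(\E X)$ for a random variable $X\ge0$. Write $\|X\|_2=(\E X^2)^{1/2}$. Jensen's inequality and Pinsker's inequality, applied to the measure with density $X/\E X$, give
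\begin{equation}\label{eq:ent}
\Ent(X)\le2\,\E X\cdot\log\frac{\|X\|_2}{\E X}\le\|X\|_2,\qquad
\E|X-\E X|\le\sqrt{2\,\E X\cdot\Ent(X)} .
\end{equation}
All terms are read as zero if $\E X=0$.

\emph{Choice of $Z$.} Let $\kappa=\eta^2/(2k(1+2\log\Lambda))$. For a distribution $\pi$ on the range of $W$, put
\[
F(\pi)=\sum_\omega\psi(\E_\pi\rho_\omega)+\kappa H(\pi).
\]
The function $F$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Hence, among all ways of writing the law of $W$ as a finite mixture $\sum_z\lambda_z\pi_z$ with $\lambda_z>0$, there is one that maximizes $\sum_z\lambda_zF(\pi_z)$. Let $Z$ be the index of the component. Comparing with the trivial mixture and using \eqref{eq:ent}, we get
\[
\kappa I(W;Z)\le\sum_\omega\Ent(\E[\rho_\omega\mid Z])\le R,
\]
which is the information bound.

\emph{Choice of $\rho'$.} Write $\bar\rho=\E[\rho\mid Z]$. Set $\rho'_\omega=\bar\rho_\omega$ if $\E[\rho_\omega^2\mid Z]^{1/2}\le\Lambda\bar\rho_\omega$, and set $\rho'_\omega=0$ otherwise. The expected mass removed is at most $\sum_\omega\E\big[\E[\rho_\omega^2\mid Z]^{1/2}\big]/\Lambda\le R/\Lambda$.

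\emph{Realizability.} Fix $z$ and work under $\pi_z$ from now on. Let $0\le\nu\le\rho'$, and put $\phi_\omega=\nu_\omega/\bar\rho_\omega\in[0,1]$, with $0/0=0$. Given $W$, let $N=(N_1,\dots,N_k)$ be independent draws from the coordinatewise product $\phi\rho(W)$. Then
\[
I(W;N)\le k\,I(W;N_1)=k\Big(\sum_\omega\phi_\omega\Ent(\rho_\omega)+\Ent(1-|\phi\rho|)\Big)\le k|\nu|(2\log\Lambda+1).
\]
For the sum, we used \eqref{eq:ent} and the definition of $\rho'$. For the last term, we used $\Ent(1-|\phi\rho|)\le-\psi(1-|\nu|)\le|\nu|$.

Let $\hat\rho=\E[\rho\mid N]$. Splitting $\pi_z$ according to the value of $N$ cannot improve the maximizing mixture. Therefore
\[
\sum_\omega\Ent(\hat\rho_\omega)\le\kappa I(W;N)\le\eta^2|\nu|/2 .
\]
By \eqref{eq:ent}, the bound $\phi_\omega\le1$ and Cauchy--Schwarz,
\begin{equation}\label{eq:stable}
\E\|\phi\hat\rho-\nu\|_1\le\sum_\omega\sqrt{2\nu_\omega\Ent(\hat\rho_\omega)}\le\eta|\nu| .
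\end{equation}
Given $N_{<t}$, the entry $N_t$ is a draw from $\E[\phi\hat\rho\mid N_{<t}]$. The total variation distance between draws from two weights is at most the $\ell_1$ distance of the weights. So by \eqref{eq:stable} and Jensen's inequality, the conditional law of $N_t$ is within expected distance $\eta|\nu|$ of a draw from $\nu$.

Couple these two laws optimally for $t=1,\dots,k$ in turn. This produces a sequence $N'$ of independent draws from $\nu$ that differs from $N$ in at most $k\eta|\nu|$ entries on average. Since $\phi\rho\le\rho$,
\[
\Delta_k(\nu)\le\E\Delta_k(\phi\rho)+\eta|\nu|\le a\,\E|\phi\rho|+\eta|\nu|=(a+\eta)|\nu| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Put $\gamma=\sqrt{d/n}$ and $k_j=\lceil j^2\sqrt{dn}\rceil\le2j^2\sqrt{dn}$. Let $W$ be a finitely valued variable, jointly distributed with $\sigma$. Let $v=\E[\sigma\mid W]/n$, and let $\rho=\rho(W)$ be a weight. We say that $(W,\rho)$ has \emph{level $j$} if
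\[
I(\sigma;W)\le4^jd,\qquad \rho_{i,s}\le(sv_i)_+\ \text{ for all }i,s,\qquad \rho\text{ is always $(k_j,1/j)$-realizable}.
\]
Its \emph{value} is $\E[2|\rho|-\|v\|_1]$.

By Pinsker's inequality and the independence of the $\sigma_i$, we have $n^2\,\E\sum_iv_i^2\le2\sum_iI(\sigma_i;W)\le2I(\sigma;W)$. At level $j$, Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:norm}
R=\sum_\omega(\E\rho_\omega^2)^{1/2}\le2^{j+1}\gamma,\qquad \text{value}\le\E\|v\|_1\le2^{j+1}\gamma .
\end{equation}

\emph{Step 1: duality.} The quantity $\E\max_p\langle\sigma,\tilde p\rangle$ is the maximum of $\E\langle\sigma,\widetilde W\rangle$ over all conditional laws of a random $W\in\cP$ given $\sigma$. This expression is affine in the conditional law and affine in the family of completions, and both range over polytopes. By the minimax theorem, it suffices to find good completions for each fixed conditional law.

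Fix one. The best completion puts $-\mathrm{sign}(v_i)$ at each undefined coordinate $i$. It gives
\[
\frac1n\E\langle\sigma,\widetilde W\rangle=\E\Big[\sum_{i:W_i\ne\star}W_iv_i-\sum_{i:W_i=\star}|v_i|\Big]=\E[2|\rho|-\|v\|_1],
\]
where $\rho_{i,s}=\ind{W_i=s}(sv_i)_+$. This $\rho$ is $(k,0)$-realizable for every $k$, and $I(\sigma;W)\le n\log2$. So $(W,\rho)$ has level $j$ for all large $j$. It remains to bound its value by $C\gamma$.

\emph{Step 2: lowering the level.} Let $(W,\rho)$ be any pair of level $j>50$. Apply Lemma~\ref{lem:average} with $k=k_j$, $\eta=j^{-2}$ and $\Lambda=4^j$, and take $Z$ conditionally independent of $\sigma$ given $W$. By \eqref{eq:norm} and $1+2\log\Lambda\le3j$,
\[
I(\sigma;Z)\le I(W;Z)\le24j^7\,2^jd\le4^{j-1}d,
\]
since $96j^7\le2^j$ for $j>50$. The weight $\rho'$ is $(k_j,1/(j-1))$-realizable, because $1/j+1/j^2\le1/(j-1)$. Put
\[
v'=\E[\sigma\mid Z]/n=\E[v\mid Z],\qquad \rho''_{i,s}=\min\big(\rho'_{i,s},(sv'_i)_+\big).
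\]
Then $(Z,\rho'')$ has level $j-1$.

\emph{Step 3: the loss in value.} Let $U_i=2\sum_s\rho_{i,s}-|v_i|$ and $U_i''=2\sum_s\rho''_{i,s}-|v_i'|$. For either sign $s$ we have $2\rho_{i,-s}\le|v_i|-sv_i$, and hence $U_i\le2\rho_{i,s}-sv_i$. Put $e_i=\sum_s(\E[\rho_{i,s}\mid Z]-\rho'_{i,s})$. Taking conditional expectations gives
\begin{equation}\label{eq:linear}
\E[U_i\mid Z]-2e_i\le2\rho'_{i,s}-sv'_i\qquad\text{for both signs }s.
\end{equation}
Let $s$ be a sign with $sv_i'=|v_i'|$. Then $U_i''=\min(2\rho'_{i,s}-sv'_i,\ |v'_i|)$. The first term in this minimum is bounded below by \eqref{eq:linear}. For the second, apply \eqref{eq:linear} with the sign that minimizes $\rho'_{i,\cdot}$. Together these give
\[
U_i''\ge\E[U_i\mid Z]-2e_i-2\min_t\rho'_{i,t}.
\]
Sum over $i$ and take expectations. Lemma~\ref{lem:conflict} applies to $\rho'$, since $1/(j-1)\le1/32$. So the value drops by at most
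\[
\frac{2R}\Lambda+\frac{11d}{k_j}\le\Big(2^{2-j}+\frac{11}{j^2}\Big)\gamma .
\]
These losses sum to less than $\gamma$ over all $j>50$. Starting from the pair in Step 1, repeat Step 2 until level $50$ is reached. There the value is at most $2^{51}\gamma$, by \eqref{eq:norm}. The initial value was therefore at most $2^{52}\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:partial}}\label{app:partial}
We may take $d$ to be an integer. In this appendix, ``with high probability'' means with probability at least $1-C\delta$. We use a bounded number of such events, so dividing $\delta$ by an absolute constant at the end gives the stated confidence.

\subsection{Two base learners}
Let $Q(S,x)\in[-1,1]$ be a prediction rule that does not depend on the order of $S$. For examples $z_i=(x_i,y_i)$, define
\[
\loo_t=\frac1t\sum_{i\le t}\ell\big(Q((z_j)_{j\le t,\,j\ne i},x_i),y_i\big).
\]
The following is the suffix averaging argument of \citet{ACSZ}, which \citet{MQZ} also use in the agnostic case.

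\begin{lemma}\label{lem:suffix}
Let $z_1,\dots,z_{2n}$ be i.i.d., let $q=\frac1n\sum_{t=n+1}^{2n}Q(z_{<t},\cdot)$, and let $0<\lambda\le1$. With probability at least $1-2\delta$,
\[
\err(q)\le\frac{e^\lambda}n\sum_{t=n+1}^{2n}\loo_t+\frac{4\log(1/\delta)}{\lambda n}.
\]
\end{lemma}
\begin{proof}
Let $X_t=\ell(Q(z_{<t},x_t),y_t)$. Given $z_{<t}$, its mean is $\err(Q(z_{<t},\cdot))$. Given the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{>t}$, its mean is $\loo_t$. The latter information determines $X_s$ and $\loo_s$ for all $s>t$.

Every $X\in[0,1]$ satisfies $\E e^{\theta X}\le\exp((e^\theta-1)\E X)$ for all real $\theta$. Apply this conditionally, forward in $t$ with $\theta=-\lambda$ and backward in $t$ with $\theta=\lambda$. By Markov's inequality, each of
\[
(1-e^{-\lambda})\,n\,\err(q)\le\lambda\sum_tX_t+\log\frac1\delta,\qquad
\lambda\sum_tX_t\le(e^\lambda-1)\sum_t\loo_t+\log\frac1\delta
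\]
holds with probability at least $1-\delta$. Combine them and use $1-e^{-\lambda}\ge\lambda/2$.
\end{proof}

For $w:\cX\times\cY\to[0,1]$, let $S^w$ be the subsequence of $S$ obtained by keeping each example $z$ independently with probability $w(z)$.

\begin{lemma}\label{lem:base}
There are deterministic learners $\cA_1$ and $\cA_2$, which output a classifier and a $[-1,1]$-valued function respectively, with the following property. Fix $\cD$, $w$ and $p\in\cP$, and let $S\sim\cD^m$. With high probability,
\begin{equation}\label{eq:A1}
\E\big[w\,\ind{\cA_1(S^w)(x)\ne y}\big]\le C\big(\E[w\,\ind{p(x)\ne y}]+b/m\big).
\end{equation}
If $w$ depends only on $x$, then with high probability
\begin{equation}\label{eq:A2}
\E\big[w\,\ell(\cA_2(S^w)(x),y)\big]\le\E[w\,\bar\ell_p]+C\sqrt{\E[w]\,b/m}.
\end{equation}
The expectations are over a fresh example $(x,y)\sim\cD$.
\end{lemma}
\begin{proof}
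\emph{Reduction to $w\equiv1$.} Both bounds are trivial if $\E w\le8b/m$. Otherwise, by Chernoff's bound, at least $m\,\E w/2$ examples are kept with probability at least $1-\delta$. Given their number, they are i.i.d.\ with density $w/\E w$ relative to $\cD$. If $w$ depends only on $x$, this distribution has the same $\mu$. Apply the case $w\equiv1$ to it and multiply by $\E w$. So assume $w\equiv1$ and $m>8b$, and put $n=\lfloor m/2\rfloor$.

For each learner we give a strategy that, for any $x_1,\dots,x_t$, predicts each $y_i$ from all the instances and the other labels. Let $Q(S,x)$ be its prediction at $x$, averaged over all orderings of the examples of $S$ together with $x$. Since $\ell$ is affine, $t\cdot\loo_t$ is the total loss of the strategy, averaged over all orderings of $z_1,\dots,z_t$.

\emph{The learner $\cA_1$.} We use the distance shells of \citet{Long}. For $y\in\cY^t$, let $\Delta(y)=\min_{p'\in\cP}|\{i:p'(x_i)\ne y_i\}|$. If the set $\{\Delta\le r\}$ shatters $k$ coordinates, then \eqref{eq:random} gives $k/16-d/3\le r$. So this set has VC dimension at most $16r+6d$.

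Consider the shells $T_0=\{\Delta\le d\}$ and $T_j=\{2^{j-1}d\le\Delta\le2^jd\}$ for $j\ge1$. Every edge of the cube lies inside a shell. Every vertex $y$ lies in at most two shells, and these satisfy $2^jd\le2\Delta(y)+d$. By \citet{HLW}, the subgraph induced by a set of VC dimension $k$ has an orientation with all out-degrees at most $k$. Orient each edge as in the first shell that contains it. Then $y$ has out-degree at most $64\Delta(y)+44d$.

The labels other than $y_i$ determine an edge, and the strategy predicts the $i$th coordinate of its head. Its total loss is the out-degree of $y$. Hence $\loo_t\le(64M+44d)/n$ for $n<t\le2n$, where $M$ counts the mistakes of $p$ on $z_1,\dots,z_{2n}$. With high probability, $M\le C(n\,\err(p)+b)$. Apply Lemma~\ref{lem:suffix} with $\lambda=1$ and output $\mathrm{sign}(q)$, with ties broken to $+1$. Its error is at most $2\,\err(q)$, which proves \eqref{eq:A1}.

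\emph{The learner $\cA_2$.} Apply Theorem~\ref{thm:completion} to the restriction of $\cP$ to $(x_1,\dots,x_t)$, and put $F(y)=\max_{p'}\langle y,\tilde p'\rangle$. We use the forecaster of \citet{Cover}; a related one is used by \citet{Zou}. Let $F_i(y_{\le i})=\E F(y_{\le i},\sigma_{>i})$, and predict
\[
a_i=\tfrac12\big(F_i(y_{<i},+1)-F_i(y_{<i},-1)\big)\in[-1,1].
\]
Then $y_ia_i=F_i-F_{i-1}$, so $\sum_iy_ia_i=F(y)-\E F(\sigma)\ge\langle y,\tilde p\rangle-C\sqrt{dt}$. An average of completions is a completion. Averaging over orderings therefore gives
\[
\loo_t\le\frac1t\sum_{i\le t}\ell(\tilde p^{(t)}_i,y_i)+C\sqrt{d/t},
\]
where $\tilde p^{(t)}$ is a completion of $(p(x_1),\dots,p(x_t))$ that does not depend on the labels.

Let $T=\frac1n\sum_{t=n+1}^{2n}\frac1t\sum_{i\le t}\ell(\tilde p_i^{(t)},y_i)$. For $i\le2n$, let $c_i=\frac1n\sum_{t=\max(i,n+1)}^{2n}\frac1t$, so that $c_i\le1/n$ and $\sum_ic_i=1$. Given the instances, $T$ is a sum over $i$ of independent terms in $[0,c_i]$ whose means are at most $c_i\bar\ell_p(x_i)$. Apply Hoeffding's inequality to this sum, and then to $\sum_ic_i\bar\ell_p(x_i)$. With high probability, $T\le\cerr(p)+C\sqrt{b/n}$. Now apply Lemma~\ref{lem:suffix} with $\lambda=\sqrt{b/n}$ and output $q$. Since $e^\lambda\le1+2\lambda$ and $\loo_t\le1$, we obtain \eqref{eq:A2}.
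\end{proof}

\subsection{The list and the gate}
\begin{lemma}\label{lem:list}
Let $f$ be a classifier and let $\tau k\ge b$. From $f$, $\tau$ and $2k$ examples, one can build a nonempty list $\cF$ of classifiers with $\log|\cF|\le C\tau k$ and the following property. If $p\in\cP$ is fixed and $\err(f),\err(p)\le\tau$, then with high probability some $h\in\cF$ satisfies
\[
\Pr\big(p(x)=y\ne h(x)\big)\le Cb/k .
\]
\end{lemma}
\begin{proof}
Split the examples into $S_1$ and $S_2$, each of size $k$. Let $C_1,C_2$ be large absolute constants, and start with $\cF=\{f\}$. Stop if $f$ makes more than $C_1\tau k$ mistakes on $S_1$.

Otherwise, mark each example of $S_1$ on which $f$ is correct, independently with probability $b/(\tau k)$. For every subset of the mistakes, run $\cA_1$ on the subsequence formed by that subset and the marked examples. Each output $f'$ gives a region $U=\{x:f'(x)\ne f(x)\}$. For every such $U$ that contains at most $C_2\tau k$ examples of $S_2$, run $\cA_1$ on every subsequence of those examples. For each output $f''$, add to $\cF$ the classifier equal to $f''$ on $U$ and to $f$ elsewhere. Then $|\cF|\le1+2^{(C_1+C_2)\tau k}$.

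For the analysis, let
\[
w(x,y)=\ind{p(x)=y\ne f(x)}+\frac b{\tau k}\ind{f(x)=y},
\]
and consider $f'=\cA_1(S_1^w)$, where the marks serve as the coins. Since $\tau k\ge b$, Chernoff's bound shows that with high probability the procedure does not stop. In that case $f'$ is one of the outputs. We have $\E[w\,\ind{p(x)\ne y}]\le b/k$, so \eqref{eq:A1} gives, with high probability,
\[
\Pr\big(p(x)=y\ne f(x),\ f'(x)\ne y\big)\le Cb/k,\qquad \Pr\big(f(x)=y\ne f'(x)\big)\le C\tau .
\]
The corresponding region $U$ therefore satisfies
\[
\Pr\big(x\notin U,\ p(x)=y\ne f(x)\big)\le Cb/k,\qquad \cD_\cX(U)\le C\tau .
\]
This region is independent of $S_2$, so with high probability it contains at most $C_2\tau k$ examples of $S_2$. Let $w'=\ind{x\in U,\ p(x)=y}$. Then $f''=\cA_1(S_2^{w'})$ is one of the outputs for $U$. By \eqref{eq:A1}, with high probability $\Pr(x\in U,\ p(x)=y\ne f''(x))\le Cb/k$. The member of $\cF$ built from $U$ and $f''$ is the required $h$.
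\end{proof}

The next lemma uses multiplicative updates of the sleeping-experts type \citep{BM}. Write $\ell_h=\ind{h(x)\ne y}$.

\begin{lemma}\label{lem:gate}
From a classifier $f$, a nonempty finite list $\cF$ and $n$ fresh examples, one can build $u:\cX\to[0,1]$ such that, with probability at least $1-2\delta$,
\[
\E u\le6\,\err(f)+\frac{5\log(2/\delta)}n,\qquad
\max_{h\in\cF}\E[(1-u)(\ell_f-\ell_h)]\le\frac{3\log(2|\cF|^2/\delta)}n .
\]
\end{lemma}
\begin{proof}
Keep positive numbers $w_0$ and $w_h$ for $h\in\cF$, initially $w_0=1$ and $w_h=1/|\cF|$. Before seeing example $t$, define
\[
a_t(x)=\sum_{h:\,h(x)\ne f(x)}w_h,\qquad u_t(x)=\frac{a_t(x)}{a_t(x)+w_0}.
\]
Let $\zeta_t=1/2$ if $f(x_t)\ne y_t$, and $\zeta_t=-1/4$ otherwise. Multiply $w_0$ by $1+\xi_{0,t}$ and each $w_h$ by $1+\xi_{h,t}$, where
\[
\xi_{0,t}=-\zeta_tu_t(x_t),\qquad \xi_{h,t}=\zeta_t(1-u_t(x_t))\,\ind{h(x_t)\ne f(x_t)} .
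\]
The output is $u=\frac1n\sum_tu_t$. Since $(1-u_t)a_t=u_tw_0$, the sum $w_0+\sum_hw_h$ stays equal to $2$.

Consider one of these numbers, with initial value $\alpha$ and factors $1+\xi_t$. Then $\prod_t(1+\xi_t)\le2/\alpha$. Let $\E_t$ denote expectation given the first $t-1$ examples. The product $\prod_t\big((1+\xi_t)^{-1}/\,\E_t(1+\xi_t)^{-1}\big)$ has mean one. By Markov's inequality, with probability at least $1-\alpha\delta$,
\begin{equation}\label{eq:wealth}
\sum_t\E_t\frac{\xi_t}{1+\xi_t}\le-\sum_t\log\E_t\frac1{1+\xi_t}\le\log\frac2{\alpha^2\delta}.
\end{equation}
The failure probabilities sum to $2\delta$.

For $s\in[0,1]$ and $\zeta>-1$, concavity in $s$ gives $s\zeta/(1+s\zeta)\ge s\zeta/(1+\zeta)$. Checking the two values of $\zeta_t$, we obtain, at the example $(x_t,y_t)$,
\[
\frac{\xi_{0,t}}{1+\xi_{0,t}}\ge\frac{u_t-6\ell_f}5,\qquad
\frac{\xi_{h,t}}{1+\xi_{h,t}}\ge\frac{(1-u_t)(\ell_f-\ell_h)}3 .
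\]
Substitute these in \eqref{eq:wealth} and divide by $n$.
\end{proof}

\subsection{The full learner}
\begin{proof}[Proof of Theorem~\ref{thm:partial}]
We will add one classifier to $\cP$, which raises its VC dimension by at most one. So replace $d$ by $d+1$ from the start; this at most doubles $b$. Split the sample into seven blocks of size $n=\lfloor m/7\rfloor$. We may assume $n\ge b$, since otherwise the bound is trivial. Each step is analyzed conditionally on the earlier ones.

\emph{Step 1.} Fix $p_0\in\cP$ with $\cerr(p_0)\le L+b/n$. Let $f$ be the output of $\cA_1$ on the first block. By \eqref{eq:A1} and $\err(p_0)\le2\,\cerr(p_0)$, with high probability $\err(f)\le C(L+b/n)$. Let $\hat e$ be the empirical error of $f$ on the second block, and put
\[
\tau=\min(1,\ 4\hat e+16b/n),\qquad r=\sqrt{\tau b/n}.
\]
Then $b/n\le r\le\tau$. By Chernoff's bound, with high probability
\begin{equation}\label{eq:tau}
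\min(1,2\,\err(f))\le\tau\le C(L+b/n).
\end{equation}
From now on, use the class $\cP\cup\{f\}$. For the analysis, let $p$ be whichever of $p_0$ and $f$ has the smaller completion error. Then $\cerr(p)\le L+b/n$ and $\err(p)\le2\,\cerr(p)\le2\,\err(f)$. In particular, $\err(p),\err(f)\le\tau$.

\emph{Step 2.} Let $k=\lceil b/r\rceil$. Then $k\le n$, $b/k\le r$ and $b\le\tau k\le2rn$. Apply Lemma~\ref{lem:list} to $2k$ examples from the third and fourth blocks. It gives a list with $\log|\cF|\le Crn$ that, with high probability, contains an $h$ with $\Pr(p(x)=y\ne h(x))\le Cr$. Whether or not $p(x)=\star$,
\begin{equation}\label{eq:dominate}
\E[\ell_h\mid x]\le\bar\ell_p(x)+\Pr\big(p(x)=y\ne h(x)\mid x\big).
\end{equation}

\emph{Step 3.} Apply Lemma~\ref{lem:gate} to the fifth block. With high probability $\E u\le C\tau$ and, by \eqref{eq:dominate},
\[
\E[(1-u)\ell_f]\le\E[(1-u)\ell_h]+Cr\le\E[(1-u)\bar\ell_p]+Cr .
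\]

\emph{Step 4.} Keep each example $(x,y)$ of the sixth block with probability $u(x)$, and let $q'$ be the output of $\cA_2$ on those kept. By \eqref{eq:A2}, with high probability $\E[u\,\ell(q'(x),y)]\le\E[u\,\bar\ell_p]+Cr$. Put $q=uq'+(1-u)f$. Since $\ell$ is affine, adding the bound from Step 3 gives
\begin{equation}\label{eq:soft}
\err(q)\le\cerr(p)+Cr .
\end{equation}

\emph{Step 5.} As in \citet{MQZ}, we round by selecting a threshold. For $0\le i\le n$, let $B_i=\{x:|q(x)-f(x)|/2>1-i/n\}$, and let $f_i$ be $f$ with its sign reversed on $B_i$. The sets are nested and $f_0=f$. The average of $f_1,\dots,f_n$ is within $2/n$ of $q$ everywhere. So a minimizer $i^*$ of $\err(f_i)$ satisfies $\err(f_{i^*})\le\err(q)+1/n$. Output $\hat h=f_{\hat\imath}$, where $\hat\imath$ minimizes the empirical error on the seventh block.

On $B_i$, exactly one of $f$ and $f_i$ errs. Hence $\cD_\cX(B_{i^*})\le2\,\err(f)\le2\tau$. For the same reason, the empirical mass of $B_{\hat\imath}$ is at most twice the empirical error of $f$. With high probability it is therefore at most $C_3\tau$, for an absolute constant $C_3$.

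Let $j$ be the largest index with $\cD_\cX(B_j)\le(2C_3+8)\tau$. If $j<n$, Chernoff's bound shows that with high probability $B_{j+1}$ has empirical mass greater than $C_3\tau$. Thus $i^*,\hat\imath\le j$.

The classifiers $f_0,\dots,f_j$ agree outside $B_j$ and form a class of VC dimension at most one. So $\hat h$ minimizes the empirical error over this class on the examples that fall in $B_j$. For such a class and $N$ i.i.d.\ examples, with probability at least $1-\delta$ every empirical minimizer has excess error at most $C\sqrt{(1+\log(1/\delta))/N}$ \citep{Tal}. The reduction at the start of the proof of Lemma~\ref{lem:base}, with $w=\ind{x\in B_j}$, now gives with high probability
\[
\err(\hat h)\le\err(f_{i^*})+C\sqrt{\cD_\cX(B_j)\,b/n}\le\err(q)+Cr .
\]
Together with \eqref{eq:soft} and \eqref{eq:tau}, this yields $\err(\hat h)\le L+C(\sqrt{Lb/n}+b/n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
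\begin{proof}[Proof of the upper bound]
Apply Theorem~\ref{thm:partial} to $\cP_{\rm ao}$ with $d=\max(1,\vcao(\cH,\cG))$. Its bound is increasing in $L$, so Lemma~\ref{lem:reduction} lets us replace $L$ by $\opt(\cD)+\gap(\cD)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\cX=\mathbb N$, let $\cG$ be the group of all permutations, and let $\cH$ contain all classifiers. There is one orbit, so $\vcao(\cH,\cG)=1$ and the invariant classifiers are the constants.

Fix the sample size $m$ and the learner. Take the uniform marginal on $[N]$, and draw a deterministic labeling by giving each point the label $+1$ independently with probability $\gamma$. Every resulting distribution has $\opt=0$. As $N\to\infty$, its gap converges to $\gamma$ in probability.

Condition on the sample and the learner's randomness. At least $N-m$ points are unseen, and the learner misclassifies them independently, each with probability at least $\gamma$. By Hoeffding's inequality, for large $N$ the events $\gap(\cD)\le\gamma+\xi$ and $\err(\hat h)\ge\gamma-\xi$ hold together with probability at least $1/2$. Some fixed labeling therefore has the required property.
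\end{proof}

\end{document}
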